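# A Sharp Sample Size Barrier for Oracle Tests of High Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial penalized tests computed by the local linear approximation (LLA) are known to match oracle tests in generalized linear models with a fixed design. Besides regularity conditions, which include a restricted eigenvalue bound on the Fisher information, the guarantee needs a sample size $n\gtrsim c^2s^2\log p$. Here $s$ is the sparsity, $p\ge n$ the number of predictors and $c$ the largest absolute entry of the design. We determine how far this requirement can be relaxed.

For logistic and Poisson regression with $s=o(n^{1/3})$ and $s\log p=o(n)$, we construct designs that satisfy all the regularity conditions and on which no test of a single coefficient has worst-case power asymptotically above its size. In these designs $c^2s\log p$ is an arbitrarily small fixed fraction of $n$.

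Conversely, let $d$ count the tested and nonzero coefficients, and suppose that $c^2d\log p=o(n)$. Under the same regularity conditions, a new initial estimator, computed by convex programming, gives the LLA tests their oracle distributions. This result assumes known dispersion, a fixed number of constraints, $d=o(n^{1/3})$, $\log p=O(n^\eta)$ with $\eta<1$, and nonzero nuisance coefficients of order at least $\log n\sqrt{\log p/n}$. No logarithmic factor separates the two sample size conditions.

## 1 Introduction

Binary and count responses are routinely regressed on more predictors than there are observations, often to test a few coefficients chosen in advance. The partial penalized tests of Shi et al. (2019) leave those coefficients unpenalized and place a folded-concave penalty on the rest. Shi et al. showed that some local solutions of the resulting non-convex problems give approximately chi-square statistics. Jacobson (2024) showed that two steps of the local linear approximation (LLA), started at the lasso, find such solutions. With high probability they equal the oracle estimators, which know the support of the nuisance parameter.

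The second result covers fewer designs than the first. It adds a restricted eigenvalue (RE) condition on the Fisher information and a self-concordance condition. Through the admissible range of the lasso penalty, it also requires
$$n\gtrsim c^2s^2\log p, \tag{1.1}$$
where $s$ is the sparsity and $c$ is the largest absolute entry of the design. In Gaussian linear regression, an RE condition controls the lasso with no restriction on $c$ (Bickel et al., 2009). One might therefore hope that a better proof or algorithm would remove (1.1).

In this paper, we show that one factor of $s$ can be removed, and no more. For a test of one coefficient the critical sample size is
$$n\asymp c^2s\log p.$$

Our study has two parts. First, we construct logistic and Poisson models at the critical sample size which satisfy all of Jacobson's conditions (A1)–(A11), but in which no test has nontrivial worst-case power (Theorem 4.1). The oracle test works in these models. The data, however, do not reveal which local solution is the oracle, so no amount of computation helps.

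Second, we show that oracle testing is possible once $n$ is of larger order than the critical size, under the same conditions and a signal requirement strengthened by less than a factor $\log n$ (Theorem 5.1 and Corollary 5.1). The initial estimator has to change for this purpose, since the lasso with its prescribed penalty does need (1.1) (Proposition 4.1).

Conditions like (1.1) arise in the self-concordant analyses of Bach (2010) and Fan et al. (2014). The published bounds we know of that are linear in $s$ assume more than an RE condition at the true parameter. They use sub-Gaussian rows (Negahban et al., 2012) or curvature throughout the region searched (van de Geer, 2008). Ostrovskii and Bach (2021) modify the logistic loss to improve its behavior under random designs. Ham et al. (2026) extend LLA tests to streaming data under local strong convexity and a Lipschitz Hessian.

Among lower bounds, those of Cai and Guo (2017) use many weak nuisance coefficients, which the signal condition here excludes. That of Hazan et al. (2014) concerns excess logistic risk with no RE condition. Our lower bound holds with strong signals, a correctly specified model and an RE constant bounded away from zero.

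Section 2 reviews the tests and their assumptions, and Section 3 introduces the initial estimator. Sections 4 and 5 state the lower and upper bounds. Section 6 concludes, and the appendix contains the proofs.

### Notation

For a set $\mathcal T$, we write $u_{\mathcal T}$ for a subvector and $X_{\mathcal T}$ for a submatrix of columns. The rows of $X$ are $x_i^\top$ and its columns are $X_j$. The largest absolute entry of an array is $\|\cdot\|_{\max}$, and the largest absolute row sum of a matrix is $\|\cdot\|_\infty$. We put $t^\pm=\max(\pm t,0)$. The letter $C$ denotes a positive constant that does not depend on $n$ and may change from line to line.

## 2 Partial Penalized Tests

The design $X\in\mathbb R^{n\times p}$ is fixed, and $p\ge n$ throughout. The responses are independent, and $y_i$ has density $\exp\{y\eta_i-b(\eta_i)\}$ with respect to a fixed measure, where $\eta_i=x_i^\top\beta^*$. The dispersion is thus known and scaled to one. Let
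$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\{b(x_i^\top\beta)-y_ix_i^\top\beta\},\qquad H=\nabla^2\ell_n(\beta^*).$$

We test $\mathrm H_0:\mathbf C\beta^*_{\mathcal M}=\mathbf t$, where $|\mathcal M|=m$ and $\mathbf C$ has $r$ linearly independent rows. Let $\mathcal S$ be the support of $\beta^*$ outside $\mathcal M$, and define
$$s=|\mathcal S|,\quad \mathcal T=\mathcal M\cup\mathcal S,\quad d=s+m,\quad c=\|X\|_{\max},\quad \varepsilon_n=\frac{c^2d\log p}{n}.$$
The full oracle estimator minimizes $\ell_n$ over vectors supported on $\mathcal T$. The reduced oracle estimator does so subject to $\mathrm H_0$.

Let $p_\lambda$ be a folded-concave penalty such as SCAD or MCP. For positive constants $a,a_1,a_2$, it satisfies $p_\lambda'\ge a_1\lambda$ on $[0,a_2\lambda]$ and $p'_\lambda=0$ on $[a\lambda,\infty)$. An LLA step from $\bar\beta$ minimizes
$$\ell_n(\beta)+\sum_{j\notin\mathcal M}p'_\lambda(|\bar\beta_j|)\,|\beta_j|,$$
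subject to $\mathrm H_0$ in the reduced model. The partial penalized Wald, score and likelihood ratio statistics are the classical ones, evaluated at these fits on $\mathcal M$ and the selected coordinates.

### 2.1 Assumptions

We keep the labels of Jacobson (2024). Let $\mathcal N_0$ be the set of vectors supported on $\mathcal T$ within Euclidean distance $\sqrt{d\log n/n}$ of $\beta^*$, and let $\xi_i=y_i-b'(\eta_i)$.

- **(A1), (A2)** With probability tending to one, the reduced and full oracle estimators exist and are unique.
- **(A3)** $\min_{j\in\mathcal S}|\beta_j^*|>(a+1)\lambda$.
- **(A4)** $\mathbf C\beta^*_{\mathcal M}=\mathbf t+h_n$, where $\|h_n\|_2^2=O(\min\{d-r,r\}/n)$, and $\lambda_{\max}\{(\mathbf C\mathbf C^\top)^{-1}\}=O(1)$.
- **(A5)** $\sqrt{(d+\log p)/n}=o(\lambda)$.
- **(A6)** $\lambda_{\max}(H_{\mathcal T\mathcal T})\le C$ and $\|H_{\mathcal T^c\mathcal T}\|_\infty\le C$. For all $\beta\in\mathcal N_0$ and $j\le p$,
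$$\lambda_{\min}\{\nabla^2_{\mathcal T}\ell_n(\beta)\}\ge C^{-1},\qquad \lambda_{\max}\Big\{\sum_i|x_{ij}\,b'''(x_i^\top\beta)|\,x_{i\mathcal T}x_{i\mathcal T}^\top\Big\}\le Cn.$$
- **(A7)** $\max_j\|X_j\|_2^2\le B_1n$ and $c=O(\sqrt{n/\log p})$.
- **(A8)** For constants $M,v_0$ and all $i$, $M^2\,\mathrm E(e^{|\xi_i|/M}-1-|\xi_i|/M)\le v_0/2$.
- **(A9)** For a constant $\kappa>0$, $u^\top Hu\ge\kappa\|u\|_2^2$ on the cone $\mathcal C=\{u:\|u_{\mathcal T^c}\|_1\le3\|u_{\mathcal T}\|_1\}$.
- **(A10)** For a constant $K$, $|b'''|\le Kb''$ on $\mathbb R$.
- **(A11)** $r^{1/4}n^{-3/2}\sum_i(x_{i\mathcal T}^\top H_{\mathcal T\mathcal T}^{-1}x_{i\mathcal T})^{3/2}\to0$.

Jacobson defines the cone in (A9) using the support of $\beta^*$ instead of $\mathcal T$. Our version implies that one, so our examples satisfy both. The two coincide when $\mathcal M=\emptyset$, which Theorem 5.1 allows.

### 2.2 Existing guarantees

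We use the following consequence of Corollary 4.2, Theorem 4.3 and Lemma 5.2 of Jacobson (2024).

**Theorem 2.1 (Jacobson).** *Suppose that (A1)–(A8) and (A11) hold, $r$ is fixed, $d=o(n^{1/3})$, and $\log p=O(n^\eta)$ for some $\eta<1$. Suppose also that the initial estimator $\bar\beta$ satisfies $\|\bar\beta-\beta^*\|_{\max}=o_p(\lambda)$. Then, with probability tending to one, both LLA algorithms converge to their oracle estimators in two steps. Each of the three statistics $T$ satisfies*
$$\sup_x\big|\Pr(T\le x)-\Pr\{\chi^2(r,\nu_n)\le x\}\big|\to0, \tag{2.1}$$
*where $\nu_n=nh_n^\top\{\mathbf C(H_{\mathcal T\mathcal T}^{-1})_{\mathcal M\mathcal M}\mathbf C^\top\}^{-1}h_n$.*

Jacobson's initial estimator is the lasso with penalty $\lambda_{\rm lasso}=A\sqrt{\log p/n}$. Its analysis requires $\lambda\gtrsim\sqrt{\tilde s}\,\lambda_{\rm lasso}$ and $\lambda_{\rm lasso}\le\kappa/(20Kc\tilde s)$, where $\tilde s$ is the number of nonzero coefficients. The second requirement is (1.1).

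## 3 A Quantile Residual Initial Estimator

The logistic loss grows only linearly when a fitted value moves away from the observed response. A fit can therefore sacrifice a few highly informative observations at small cost. We initialize with a loss that grows quadratically in such directions and still has an unbiased score.

Let $P_\eta$ be the response distribution with canonical parameter $\eta$. Define
$$U_\eta(y,v)=P_\eta(Y<y)+vP_\eta(Y=y),\qquad \psi(y,\eta)=\int_0^1\log\frac{1-U_\eta(y,v)}{U_\eta(y,v)}\,dv,$$
and
$$L_n(\beta)=\frac1n\sum_{i=1}^n\int_0^{x_i^\top\beta}\psi(y_i,\eta)\,d\eta .$$
Up to sign, $\psi$ is the randomized quantile residual of Dunn and Smyth (1996), put on the logit scale and averaged over the randomization. In logistic regression, with $\mu=b'(\eta)$,
$$\psi(y,\eta)=(\mu-y)\,\frac{-\mu\log\mu-(1-\mu)\log(1-\mu)}{\mu(1-\mu)}.$$
Lemma A.1 shows that $L_n$ is convex.

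**Algorithm 1.** Set $\lambda_0=20\sqrt{B_1\log p/n}$ and $k_n=1+\lceil\log_2n\rceil$.

1. Let $\tilde\beta^{(1)}$ minimize $L_n(\beta)+\lambda_0\|\beta\|_1$.
2. For $k=2,\dots,k_n$, put $\mathcal U_k=\mathcal M\cup\{j:|\tilde\beta_j^{(k-1)}|>\lambda/2\}$, and let $\tilde\beta^{(k)}$ minimize $L_n(\beta)+\lambda_0\|\beta_{\mathcal U_k^c}\|_1$.

The second step is a multi-stage convex relaxation in the sense of Zhang (2010). The output $\tilde\beta^{(k_n)}$ serves only as a starting value. The LLA steps and the test statistics use the ordinary likelihood.

## 4 Lower Bounds

In this section $\mathrm H_0$ is $\beta_1^*=0$, so that $m=r=1$.

### 4.1 A barrier for all tests

**Theorem 4.1.** *Consider logistic or Poisson regression, and fix $\varepsilon\in(0,1]$. Let $1\le s\le p^{1/3}$, $s\log p=o(n)$ and $0<h_n\le1/20$. For all large $n$ there are a design with $\varepsilon_n=\varepsilon$ and finite sets $\mathcal B_0,\mathcal B_1\subset\mathbb R^p$ with the following properties.*

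*(a) We have $\beta_1=0$ on $\mathcal B_0$ and $\beta_1=h_n$ on $\mathcal B_1$. Each vector in these sets has exactly $s$ nonzero nuisance coefficients, all equal to $s^{-1/2}$.*

*(b) Conditions (A7)–(A10) hold uniformly over $\beta^*\in\mathcal B_0\cup\mathcal B_1$. If also $s=o(n^{1/3})$ and $h_n=O(n^{-1/2})$, then all of (A1)–(A11) hold uniformly, for any $\lambda<s^{-1/2}/(a+1)$ satisfying (A5). Such $\lambda$ exist.*

*(c) Every sequence of tests $\varphi_n$, possibly randomized, satisfies*
$$\min_{\beta\in\mathcal B_1}\mathrm E_\beta\varphi_n\le\max_{\beta\in\mathcal B_0}\mathrm E_\beta\varphi_n+o(1).$$

With $h_n=h/\sqrt n$, the oracle noncentrality is of order $h^2$. The oracle power is then close to one for large $h$, while no valid test has worst-case power above its level. With $h_n=1/20$, the theorem shows that $\beta_1^*$ has no uniformly consistent estimator under (A7)–(A10), even though $\sqrt{s\log p/n}\to0$.

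*Remark.* If $s^2\log p=o(n)$, the signals are also strong enough for Jacobson's requirement $\lambda\gtrsim\sqrt{s\log p/n}$. The failure is then due to the loss of (1.1) alone. The theorem already applies with $s=1$.

The construction uses many candidate supports that give identical fitted values on all but $O(\log p)$ observations. On these few observations, each candidate pushes the mean toward zero in a pattern given by a codeword. The codewords are far apart, which yields the RE condition. There are too many of them to be decoded from the responses, which yields (c). The last step is a soft covering argument of the kind introduced by Wyner (1975).

### 4.2 A barrier for the lasso initialization

The next example lies between the critical sample size and (1.1).

**Proposition 4.1.** *Consider logistic regression with $s=o(n^{1/3})$ and a sequence $c\ge2$ such that $\varepsilon_n\to0$ and $s\varepsilon_n\to\infty$. Let $\lambda_{\rm lasso}=A\sqrt{\log p/n}$ for a constant $A>2$, and let $\lambda=o(s^{-1/2})$ satisfy (A5). There are a design with $\|X\|_{\max}=c$ and a $\beta^*$ satisfying $\mathrm H_0$ and (A1)–(A11) such that, with probability tending to one, every iterate of the lasso-initialized full model LLA vanishes on $\mathcal S$ and has Wald statistic at least $n/C$.*

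## 5 Oracle Results up to the Barrier

Define $\Gamma_n=1+\varepsilon_n\log n$. If $\varepsilon_n\to0$, then $\Gamma_n=o(\log n)$.

**Theorem 5.1.** *Suppose that (A7)–(A10) hold and $\varepsilon_n\to0$.*

*(a) Let $e_n$ be any deterministic unit vectors. With probability tending to one, $\tilde\beta^{(1)}$ exists and*
$$|e_n^\top(\tilde\beta^{(1)}-\beta^*)|\le C\sqrt{\frac{d\log p}{n}},\qquad \|\tilde\beta^{(1)}-\beta^*\|_2\le C\sqrt{\frac{\Gamma_n d\log p}{n}}.$$

*(b) Suppose also that (A3) holds and*
$$\Gamma_n\sqrt{\log p/n}=o(\lambda). \tag{5.1}$$
*Then all iterates of Algorithm 1 exist with probability tending to one, and $\|\tilde\beta^{(k_n)}-\beta^*\|_2=O_p(\sqrt{d/n})$.*

Conditions (A8) and (A9) imply $\kappa\le v_0c^2$, so $d\log p/n\to0$ in this theorem. Part (a) thus gives a consistent estimator of any prespecified coefficient, with no signal condition. Theorem 4.1 shows that this can fail when $\varepsilon_n$ is a positive constant.

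Under (A5), the error in part (b) is $o_p(\lambda)$. Theorem 2.1 then gives the result for tests.

**Corollary 5.1.** *Suppose that (A1)–(A11) and (5.1) hold, $r$ is fixed, $d=o(n^{1/3})$, and $\log p=O(n^\eta)$ for some $\eta<1$. If*
$$c^2d\log p=o(n),$$
*then both LLA algorithms, started at the output of Algorithm 1, converge to their oracle estimators in two steps with probability tending to one. The Wald, score and likelihood ratio statistics satisfy (2.1).*

*Remark.* When $\varepsilon_n\to0$, condition (5.1) holds for $\lambda\ge\log n\sqrt{\log p/n}$. It follows from (A5) alone if $\varepsilon_n=O(1/\log n)$. The examples of Theorem 4.1 admit a $\lambda$ satisfying (5.1) whenever $s\log p\,(\log n)^2=o(n)$. Hence $o(n)$ in Corollary 5.1 cannot be replaced by any fixed positive multiple of $n$, whatever test is used.

For instance, take $m=1$, $s\asymp n^{1/5}$ and $\log p\asymp n^{1/2}$. Condition (A7) permits $c=O(n^{1/4})$, and (1.1) requires $c=O(n^{1/20})$. Oracle testing is possible for $c=o(n^{3/20})$ with signals as in (A3) and (5.1), and it can be impossible for $c\asymp n^{3/20}$.

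*Remark.* A curvature bound that is uniform over all directions would only give Theorem 5.1 for $\varepsilon_n\log n\to0$. An extra logarithm is unavoidable in the related problem of subsampled Hadamard matrices (Błasiok et al., 2019). We handle the leading term with one deterministic dual certificate, an idea from nonuniform compressed sensing (Candès and Plan, 2011). The uniform bound is then applied to remainders that are smaller by a factor $\sqrt{\log p}$, which absorbs the loss.

## 6 Concluding Remarks

For binary and count responses, an RE condition on the Fisher information does not ensure that a good local solution can be identified from the data. Under the conditions of Corollary 5.1 it can be identified when $c^2d\log p=o(n)$, and this order cannot be improved.

The results are asymptotic, and the constants in our construction are very large. Its RE constant depends on $\varepsilon$, though not on $n$. We have not determined whether the factor $\Gamma_n$ is necessary in the Euclidean error bound or in (5.1). It matters only when $\varepsilon_n$ tends to zero more slowly than $1/\log n$.

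## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

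Candès, E. and Plan, Y. (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory* 57.

Dunn, P. and Smyth, G. (1996). Randomized quantile residuals. *J. Comput. Graph. Statist.* 5.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.

Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv preprint, August 2024.

Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

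Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* 47.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* 11.

## Appendix A: Theoretical Proofs

### A.1 Proofs of the lower bounds

**Proof of Theorem 4.1.** Set
$$l=\lfloor(\log p)/3\rfloor,\quad q=2^{120},\quad J=4^l,\quad n_1=\lfloor n/4\rfloor,\quad c=\sqrt{\frac{\varepsilon n}{(s+1)\log p}}.$$
Then $c\to\infty$, $lq=o(n)$ and $Js=o(p)$. For large $n$ we also have $\varepsilon n/7\le c^2sl\le n$.

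**Part 1: The code.** For a word $z\in\{1,\dots,q\}^l$, let $P_z$ be the law of independent responses $(y_{ij})_{i\le l,\,j\le q}$ with canonical parameters $-c\sqrt s\,1\{z_i=j\}$. Let $P_*$ be their law when all parameters are zero, and let $\bar P$ be the average of $P_z$ over all words.

In both models $y\ge0$ and $b\ge0$. For $\eta\le0$, the likelihood ratio $e^{\eta y-b(\eta)+b(0)}$ is therefore at most $e^{b(0)}\le3$. Hence $P_z\le3^lP_*$.

Draw two lists $\mathcal K_0,\mathcal K_1$ of $J$ independent uniform words each. For $k=0,1$,
$$\mathrm E\,\chi^2\Big(\frac1J\sum_{z\in\mathcal K_k}P_z\,\Big\|\,\bar P\Big)\le\frac1J\sum_y\frac{\mathrm E\,P_z(y)^2}{\bar P(y)}\le\frac{3^l}{J}\to0 .$$
Two independent words agree in more than $l/20$ positions with probability at most $2^lq^{-l/20}=32^{-l}$. There are at most $2\cdot16^l$ pairs. We may thus fix the lists so that:

- any two words in $\mathcal K=\mathcal K_0\cup\mathcal K_1$ agree in at most $l/20$ positions;
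- the total variation distance between the two mixtures tends to zero.

**Part 2: The design.** Write $\beta=(\theta,(\gamma_z)_{z\in\mathcal K},\gamma_0)$. Here $\theta=\beta_1$, each block $\gamma_z$ lies in $\mathbb R^s$, and $\gamma_0$ holds the remaining coordinates. Put
$$t_z=s^{-1/2}\mathbf 1^\top\gamma_z,\qquad \Pi=I_s-\mathbf 1\mathbf 1^\top/s,\qquad \bar\gamma=((\Pi\gamma_z)_{z\in\mathcal K},\gamma_0).$$

Choose a sign matrix $D\in\{\pm1\}^{n_1\times(p-1)}$ such that
$$\tfrac12\|v\|_2^2\le\|Dv\|_2^2/n_1\le\tfrac32\|v\|_2^2 \tag{A.1}$$
for all vectors with at most $k_0\asymp n/\log p$ nonzero entries. A random sign matrix has this property with probability tending to one (Baraniuk et al., 2008). Note that $s=o(k_0)$.

Split any vector $v$ into groups of $k_0$ coordinates in decreasing order of magnitude. The Euclidean norms of all groups but the first sum to at most $\|v\|_1/\sqrt{k_0}$. Hence (A.1) gives
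$$\|v\|_2\le C\big(\|Dv\|_2/\sqrt n+\|v\|_1/\sqrt{k_0}\big). \tag{A.2}$$

When $s=o(n^{1/3})$, we also require
$$\|D_z^\top D_j\|_1\le n,\qquad \|D_z^\top D_j\|_{\max}\le2\sqrt{n\log p}, \tag{A.3}$$
for every block $D_z$ and every column $j$ outside it. By Hoeffding's inequality and a union bound over blocks, columns and sign patterns, this fails with probability at most $p^22^se^{-2n/s}+2p^{-6}\to0$.

Define $X$ through its linear predictors on four groups of rows, and set all other rows to zero.

| Group | Number of rows | Linear predictor |
|---|---|---|
| 1 | $n_1$ | $\theta-h_n\sum_{z\in\mathcal K_1}t_z$ |
| 2 | $n_1$ | $\sum_{z\in\mathcal K}t_z$ |
| 3 | $n_1$ | the entries of $D\bar\gamma$ |
| 4 | $lq$, indexed by $(i,j)$ | $-c\sqrt s\sum_{z\in\mathcal K}1\{z_i=j\}\,t_z$ |

Entries in the first three groups have absolute value at most 2, and entries in the fourth are $0$ or $-c$. Thus $\|X\|_{\max}=c$ and $\varepsilon_n=\varepsilon$.

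Let $\beta^z$ have $\gamma_z=s^{-1/2}\mathbf 1$ and $\theta=h_n1\{z\in\mathcal K_1\}$, with all other coordinates zero. Set $\mathcal B_k=\{\beta^z:z\in\mathcal K_k\}$. This gives (a).

At every $\beta^z$, the predictors in the first three groups are $0$, $1$ and $0$, and the fourth group has law $P_z$. By Part 1, the average rejection probabilities of any test over $\mathcal B_0$ and $\mathcal B_1$ differ by $o(1)$. This gives (c).

**Part 3: The RE condition.** Fix $\beta^*=\beta^z$ and $u\in\mathcal C$. In this part $\theta$, $t_w$ and $\bar\gamma$ refer to the coordinates of $u$. Let $Z=(u^\top Hu)^{1/2}$. Since $d\le2s$,
$$\|u\|_1\le6\sqrt s\,\|u_{\mathcal T}\|_2,\qquad \sum_{w\in\mathcal K}|t_w|\le6\|u_{\mathcal T}\|_2 .$$
The first three groups, together with (A.2) and $\|\bar\gamma\|_1\le2\|u\|_1$, give
$$|\theta|\le CZ+0.3\|u_{\mathcal T}\|_2,\qquad \Big|\sum_wt_w\Big|\le CZ,\qquad \|\bar\gamma\|_2\le CZ+o(1)\|u_{\mathcal T}\|_2. \tag{A.4}$$

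For $w\ne z$, let $\alpha_w\le1/20$ be the fraction of positions in which $w$ agrees with $z$. The rows $(i,j)$ with $j\ne z_i$ have Fisher weight $b''(0)$. The sum of the corresponding entries of $Xu$ is
$$-c\sqrt s\,l\sum_{w\ne z}(1-\alpha_w)t_w .$$
By the Cauchy–Schwarz inequality,
$$Z^2\ge\frac{b''(0)\,c^2sl}{nq}\Big\{\sum_{w\ne z}(1-\alpha_w)t_w\Big\}^2,$$
and the leading factor is bounded away from zero. Subtracting this sum from $\sum_wt_w$, we find
$$|t_z|\le CZ+\sum_{w\ne z}\alpha_w|t_w|\le CZ+0.3\|u_{\mathcal T}\|_2 .$$
Therefore
$$\|u_{\mathcal T}\|_2\le|\theta|+|t_z|+\|\bar\gamma\|_2\le CZ+\{0.6+o(1)\}\|u_{\mathcal T}\|_2 ,$$
so $\|u_{\mathcal T}\|_2\le CZ$. Finally, $\|u\|_2\le|\theta|+\sum_w|t_w|+\|\bar\gamma\|_2\le CZ$, which is (A9).

**Part 4: The other conditions.** Each column has squared norm at most $4n+c^2l\le5n$, so (A7) holds. All true predictors are at most 1, so (A8) holds. Both models satisfy (A10) with $K=1$.

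Now let $s=o(n^{1/3})$ and $h_n=O(n^{-1/2})$. Conditions (A3) and (A4) are immediate. A suitable $\lambda$ exists because $s(s+\log p)=o(n)$.

We next check (A6). The columns in $\mathcal T$ vanish outside the first three groups and the $l$ rows $(i,z_i)$. By (A.1), the Gram matrix of these columns on the first three groups has all eigenvalues of order $n$. The rows $(i,z_i)$ add a matrix of norm $lc^2s\le n$.

For $\beta\in\mathcal N_0$, the predictors in the first three groups are within $O(s\sqrt{\log n/n})=o(1)$ of their true values. On the rows $(i,z_i)$ they are below $-c\sqrt s/2$. Both $b''(t)$ and $|b'''(t)|$ are at most $e^t$. Hence $b''(x_i^\top\beta)$ and $|x_{ij}b'''(x_i^\top\beta)|$ are bounded on all these rows, and $b''(x_i^\top\beta)$ is bounded below on the first three groups. The three eigenvalue bounds in (A6) follow.

For $j\notin\mathcal T$, consider $n\sum_{k\in\mathcal T}|H_{jk}|$. Groups 1 and 2 contribute $O(n)$, because their nuisance entries are at most $s^{-1/2}$ in absolute value. Group 3 contributes $O(n)$ by (A.3), because $\Pi$ at most doubles $\ell_1$ norms. Group 4 contributes at most $slc^2\le n$. This completes (A6).

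The expression in (A11) is at most
$$Cn^{-3/2}\{ns^{3/2}+l(c^2s)^{3/2}\}=O\big(\sqrt{s^3/n}+l^{-1/2}\big)\to0 .$$

On $\mathcal N_0$, the eigenvalues of $\nabla^2_{\mathcal T}\ell_n$ are bounded above and below. The gradient $\nabla_{\mathcal T}\ell_n$ has norm $O_p(\sqrt{d/n})$ at $\beta^z$, and also at the point obtained from $\beta^z$ by setting $\theta=0$. This is of smaller order than the radius of $\mathcal N_0$. By convexity, with probability tending to one both oracle problems have unique solutions, at distance $O_p(\sqrt{d/n})$ from $\beta^z$. This proves (A1) and (A2). ∎

**Proof of Proposition 4.1.** The assumptions imply $s\to\infty$ and $s\log p=o(n)$. Use the notation of Part 2 above with only two blocks, $\gamma_1$ and $\gamma_2$. Give the four groups the predictors
$$\theta-t_2,\qquad t_1+2t_2,\qquad D\bar\gamma,\qquad -c\sqrt s\,t_2,$$
with $N=\lceil n/(c^2s)\rceil$ rows in the fourth group. Let $\beta^*$ have $\gamma_1=s^{-1/2}\mathbf 1$ and no other nonzero coordinates.

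Groups 4, 1 and 2 bound $|t_2|$, $|\theta|$ and $|t_1|$ by $CZ$. With the last bound in (A.4), this proves (A9). The other conditions follow as in Part 4, the columns in $\mathcal T$ now being zero on the whole fourth group.

For $\nu\in\{0,\lambda_{\rm lasso}\}$, let $\beta^\nu$ minimize $\ell_n+\nu(\theta+\sqrt s\,t_2)$ over vectors supported on $(\theta,\gamma_2)$. The problem separates into one for $\Pi\gamma_2$ and one for $(\theta,t_2)$. The argument used for (A2) gives $\|\Pi\gamma_2\|_2=O_p(\sqrt{s/n})$.

Let $G_1$ and $G_2$ be the derivatives of the contributions of groups 1 and 2 to $\ell_n$, with respect to their common predictors. The contribution of group 4 is Lipschitz in $t_2$ with constant $c\sqrt sN/n=o(\sqrt{s\log p/n})$. The stationarity equations give
$$G_1=-\nu,\qquad 2G_2=-\nu(1+\sqrt s)+o\big(\sqrt{s\log p/n}\big).$$
Both tend to zero, so $(\theta,t_2)\to(1/2,1/2)$ in probability. Every entry of $\gamma_2$ is therefore $\{1/2+o_p(1)\}s^{-1/2}$, uniformly.

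Let $j$ index a column of $D$ outside the second block. On group 3, Hoeffding's inequality gives $|D_j^\top(y-\mathbf 1/2)|\le\sqrt{n\log p}/2$ for all such $j$, with probability tending to one. The fitted means there are $1/2+f_i/4+O(f_i^2)$, where $f=D\bar\gamma$. By (A.1) and (A.3), $\|f\|_2^2=O_p(s)$ and $\max_j|D_j^\top f|=O_p(s\sqrt{\log p})$.

Centering by $\Pi$ at most doubles these bounds. At $\beta^\nu$, every partial derivative of $\ell_n$ outside $(\theta,\gamma_2)$ is thus bounded in absolute value by
$$\frac{|G_2|}{\sqrt s}+\{1+o_p(1)\}\sqrt{\frac{\log p}{n}}=\frac\nu2+\{1+o_p(1)\}\sqrt{\frac{\log p}{n}} .$$

For $\nu=\lambda_{\rm lasso}$ this is less than $\nu$. Since $\ell_n$ is strictly convex in $(\theta,\gamma_2)$, the vector $\beta^\nu$ is the unique lasso solution. Its LLA weights vanish on $\gamma_2$ and are at least $a_1\lambda$ on all other nuisance coordinates.

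For $\nu=0$ the bound is $o_p(\lambda)$. The first LLA iterate is therefore $\beta^0$, which has the same weights and is a fixed point. It has $\gamma_1=0$ and $\theta\to1/2$. The Hessian on its support has eigenvalues bounded below, so its Wald statistic is at least $n/C$. ∎

### A.2 Proof of the upper bound

Let $\omega_i=\mathrm E\xi_i^+=\mathrm E\xi_i^-$, and define
$$R(u)=\frac1n\sum_i\Big[\xi_i^-\{(x_i^\top u)^+\}^2+\xi_i^+\{(x_i^\top u)^-\}^2\Big],\qquad Q(u)=\mathrm ER(u)=\frac1n\sum_i\omega_i(x_i^\top u)^2 .$$
Let $g=n^{-1}\sum_i\psi(y_i,\eta_i)x_i$. The following lemmas assume (A7)–(A10) and $\varepsilon_n\to0$. They are proved in Section A.3.

**Lemma A.1.** *Almost surely, $L_n$ is convex and*
$$L_n(\beta^*+u)-L_n(\beta^*)\ge g^\top u+R(u)/2\quad\text{for all }u.$$
*Moreover, $\|g_{\mathcal T}\|_2=O_p(\sqrt{d/n})$, and $\|g\|_{\max}\le\lambda_0/4$ with probability tending to one.*

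**Lemma A.2.** *For all $k\ge2$, $\mathrm E|\xi_i|^k\le Ck!\,\omega_i$. On $\mathcal C$ we have $\|u\|_2^2\le CQ(u)$, and for all $u$,*
$$\|u\|_2^2\le C\{Q(u)+\|u_{\mathcal T^c}\|_1^2/d\}. \tag{A.5}$$

**Lemma A.3.** *With probability tending to one, for all $u$,*
$$\|u\|_2^2\le C\{R(u)+\Gamma_n\|u_{\mathcal T^c}\|_1^2/d\}. \tag{A.6}$$

The last lemma shows that a single linear inequality passes from $Q$ to $R$ without the factor $\Gamma_n$.

**Lemma A.4.** *Let $\phi=\phi_n$ be deterministic. Suppose that, for constants $\tau,C_0\ge0$ and all $u$,*
$$\phi^\top u\le\tau\|u_{\mathcal T^c}\|_1+C_0\sqrt{dQ(u)}.$$
*Then, with probability tending to one, for all $u$,*
$$\phi^\top u\le(\tau+1/6)\|u_{\mathcal T^c}\|_1+C\sqrt{dR(u)}.$$

**Proof of Theorem 5.1.** At each stage we bound every $u$ for which the objective at $\beta^*+u$ is no larger than at $\beta^*$. This shows that the sublevel set is bounded, so a minimizer exists. Write $v=u_{\mathcal T^c}$. Since $\Gamma_n=o(\log p)$,
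$$\|g_{\mathcal T}\|_2=o_p\big(\lambda_0\sqrt{d/\Gamma_n}\big). \tag{A.7}$$

**Part (a).** Let $\sigma=\operatorname{sgn}(\beta^*)$. Outside $\mathcal C$ we have $-\sigma^\top u\le\|v\|_1/3$. On $\mathcal C$ we have $-\sigma^\top u\le C\sqrt{dQ(u)}$. Lemma A.4 with $\tau=1/3$ gives
$$-\sigma^\top u\le\|v\|_1/2+C\sqrt{dR(u)} .$$
By (A.6) and (A.7),
$$|g^\top u|\le\lambda_0\|v\|_1/4+o_p(1)\,\lambda_0\big\{\sqrt{dR(u)}+\|v\|_1\big\}.$$
Lemma A.1 and the convexity of the $\ell_1$ norm give
$$R(u)/2\le-g^\top u-\lambda_0\sigma^\top u-\lambda_0\|v\|_1 .$$
Combining these three bounds, with probability tending to one,
$$R(u)/2+\lambda_0\|v\|_1/8\le C\lambda_0\sqrt{dR(u)} .$$
Hence $R(u)\le Cd\lambda_0^2$ and $\|v\|_1\le Cd\lambda_0$. The Euclidean bound follows from (A.6).

By (A.5), Lemma A.4 also applies to $\phi=\pm\sqrt d\,e_n$. It gives $\sqrt d\,|e_n^\top u|\le Cd\lambda_0$, which is the other bound.

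**Part (b).** Put $\rho_k=\|\tilde\beta^{(k)}-\beta^*\|_2$. Part (a) gives $\rho_1\le C_1\lambda_0\sqrt{\Gamma_nd}$ for a constant $C_1$. Suppose that $\rho_{k-1}$ obeys the same bound.

Let $\mathcal F$ be the symmetric difference of $\mathcal U_k$ and $\mathcal T$. By (A3), the previous iterate has error at least $\lambda/2$ in every coordinate of $\mathcal F$. Thus $|\mathcal F|\le4\rho_{k-1}^2/\lambda^2$. The penalty at stage $k$ satisfies
$$\|(\beta^*+u)_{\mathcal U_k^c}\|_1-\|\beta^*_{\mathcal U_k^c}\|_1\ge\|v\|_1-\|u_{\mathcal F}\|_1 .$$
Lemma A.1 now gives
$$\frac{R(u)}2+\frac{3\lambda_0}4\|v\|_1\le B\|u\|_2,\qquad B=\|g_{\mathcal T}\|_2+\frac{2\lambda_0}{\lambda}\rho_{k-1}.$$
Substituting in (A.6),
$$\|u\|_2^2\le CB\|u\|_2+C\,\frac{\Gamma_nB^2}{d\lambda_0^2}\,\|u\|_2^2 .$$
By (A.7) and (5.1),
$$\frac{\Gamma_nB^2}{d\lambda_0^2}\le o_p(1)+\frac{C\Gamma_n^2\lambda_0^2}{\lambda^2}=o_p(1),$$
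and this bound does not depend on $k$. On a single event of probability tending to one, therefore,
$$\rho_k\le CB\le C\|g_{\mathcal T}\|_2+\rho_{k-1}/2 .$$
By (A.7), this preserves the induction hypothesis. Iterating gives $\rho_{k_n}\le2C\|g_{\mathcal T}\|_2+\rho_1/n=O_p(\sqrt{d/n})$. ∎

### A.3 Proofs of the supporting lemmas

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If independent variables satisfy $\sum_i\mathrm E|W_i|^k\le k!\,VB^{k-2}/2$ for all $k\ge2$, then
$$\Pr\Big\{\Big|\sum_i(W_i-\mathrm EW_i)\Big|>\sqrt{2Vt}+Bt\Big\}\le2e^{-t}.$$

**Proof of Lemma A.1.** The laws $P_\eta$ are mutually absolutely continuous. For almost every $y$, we therefore have $0<U_\eta(y,v)<1$ for all $\eta$ and all $v\in(0,1)$, and the integral defining $\psi$ is finite.

Fix such $y$ and $v$, and let $\chi(t)=1\{t<y\}+v1\{t=y\}$. Let $m_-$ and $m_+$ be the means of $P_\eta$ after reweighting by $\chi$ and by $1-\chi$. Differentiation gives
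$$\frac{\partial}{\partial\eta}\log\frac{1-U_\eta}{U_\eta}=m_+-m_- .$$
Both $y$ and $b'(\eta)=U_\eta m_-+(1-U_\eta)m_+$ lie in $[m_-,m_+]$. The derivative is thus at least $|y-b'(\eta)|$. In particular, $\psi(y,\cdot)$ is nondecreasing and $L_n$ is convex.

Since $b'$ is increasing, $|y_i-b'(\eta)|$ is at least $\xi_i^-$ for $\eta\ge\eta_i$, and at least $\xi_i^+$ for $\eta\le\eta_i$. Integrating over $v$ and twice over $\eta$ gives the lower bound on $L_n$.

If $v$ is uniform and independent of $y_i$, then $U_{\eta_i}(y_i,v)$ is uniform. Hence $\psi(y_i,\eta_i)$ is a conditional expectation of a standard logistic variable. It has mean zero, and its $k$th absolute moment is at most $2k!$. This gives $\mathrm E\|g_{\mathcal T}\|_2^2\le4B_1d/n$. By Bernstein's inequality, with probability at least $1-2/p$,
$$\|g\|_{\max}\le4\sqrt{B_1\log p/n}+2c\log p/n .$$
The right side is below $\lambda_0/4$ for large $n$, because $\varepsilon_n\to0$. ∎

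**Proof of Lemma A.2.** Let $\sigma_i^2=b''(\eta_i)$, which is at most $v_0$ by (A8). Condition (A10) gives $b''(\eta_i+t)\le e^K\sigma_i^2$ for $|t|\le1$. Hence $\log\mathrm Ee^{\pm\xi_i}\le e^K\sigma_i^2/2$, and $\mathrm E(\cosh\xi_i-1)\le C\sigma_i^2$.

For $k\ge2$ we have $|x|^k/k!\le2(\cosh x-1)$, so $\mathrm E|\xi_i|^k\le Ck!\,\sigma_i^2$. Also
$$\sigma_i^4\le\mathrm E|\xi_i|\;\mathrm E|\xi_i|^3\le C\omega_i\sigma_i^2 .$$
Thus $\sigma_i^2\le C\omega_i$. This proves the moment bound and, with (A9), the bound on $\mathcal C$.

Since $\omega_i\le\sqrt{v_0}$, condition (A7) bounds the diagonal entries of the quadratic form $Q$. Averaging over signs, we find a vector $\zeta$ with entries $\pm1$ on $\mathcal T$ and zero elsewhere such that $Q(\zeta)\le Cd$.

Given $u$, let $t=\|u_{\mathcal T^c}\|_1/(3d)$. One of the vectors $u\pm t\zeta$ has $\ell_1$ norm at least $td$ on $\mathcal T$, and so lies in $\mathcal C$. The triangle inequality gives $\|u\|_2\le C\{\sqrt{Q(u)}+t\sqrt d\}$, which implies (A.5). ∎

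**Proof of Lemma A.3.** We show that, with probability at least $1-1/n$, for all $u$,
$$Q(u)\le CR(u)+\frac{Cc^2\log n}{n}\big\{d\|u_{\mathcal T}\|_2^2+\Lambda\|u_{\mathcal T^c}\|_1^2\big\},\qquad \Lambda=\log(2p). \tag{A.8}$$
Since $c^2d\log n/n\le\varepsilon_n\to0$, combining (A.8) with (A.5) proves the lemma.

We decompose $Xu$ into level sets, as in Haviv and Regev (2016). We count these sets using potentials shared across all scales, following Burstein et al. (2026). Here a Euclidean potential is used on $\mathcal T$, which keeps the factor $\Lambda$ off the first term in braces.

Scale $u$ so that $c^2\{d\|u_{\mathcal T}\|_2^2+\Lambda\|u_{\mathcal T^c}\|_1^2\}=1$, and put $f=Xu$. Let $V_1,\dots,V_{2p}$ be the vectors $\pm X_j/(c\sqrt\Lambda)$. For some probability vector $\pi$,
$$f=X_{\mathcal T}u_{\mathcal T}+\sum_j\pi_jV_j,\qquad \|f\|_{\max}\le2 .$$

We approximate $u_{\mathcal T}$ by a vector $w$, initially zero, and $\pi$ by a probability vector $\hat\pi$, initially uniform. At stage $k=1,2,\dots$, let $\delta_k=2^{-k}$. Apply the following updates for as long as some row $i$ and sign $\varsigma$ permit one.

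1. If $\varsigma\,x_{i\mathcal T}^\top(u_{\mathcal T}-w)>\delta_k$, add $\varsigma\delta_kx_{i\mathcal T}/(c^2d)$ to $w$. This lowers $c^2d\|u_{\mathcal T}-w\|_2^2$ by at least $\delta_k^2$.
2. If $\varsigma\sum_j(\pi_j-\hat\pi_j)V_j(i)>\delta_k$, multiply each $\hat\pi_j$ by $\exp\{\varsigma\delta_k\Lambda V_j(i)\}$ and renormalize. Since $|V_j(i)|\le\Lambda^{-1/2}$, Hoeffding's lemma shows that this lowers $2\,\mathrm{KL}(\pi\|\hat\pi)/\Lambda$ by at least $\delta_k^2$.

The two potentials are nonnegative, with initial values at most 1 and 2. If stage $k$ has $N_k$ updates, then $\sum_kN_k\delta_k^2\le3$. At the end of stage $k$, the vector $f^{(k)}=X_{\mathcal T}w+\sum_j\hat\pi_jV_j$ satisfies $\|f-f^{(k)}\|_{\max}\le2\delta_k$.

Let $I_k^\pm=\{i:\pm f_i^{(k)}\ge3\delta_k\}$. This set contains $\{i:\pm f_i\ge5\delta_k\}$ and is contained in $\{i:\pm f_i\ge\delta_k\}$. Hence
$$\frac{(f_i^\pm)^2}{100}\le\sum_k\delta_k^2\,1\{i\in I_k^\pm\}\le\frac43(f_i^\pm)^2. \tag{A.9}$$

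Record the type, row and sign of each update, and mark the end of each stage. The pair $(I_k^+,I_k^-)$ is determined by the design and by a word of length $m_k=\sum_{j\le k}(N_j+1)$ over an alphabet of $4n+1$ letters. Moreover,
$$\sum_k\delta_k^2m_k=\frac43\sum_j\delta_j^2(N_j+1)\le5. \tag{A.10}$$

By Lemma A.2, $\mathrm E(\xi_i^\pm)^2\le G\omega_i$ for a constant $G$. It follows that $\mathrm E\exp(-\xi_i^\pm/G)\le\exp\{-\omega_i/(2G)\}$. For fixed disjoint sets $I^+$ and $I^-$, with probability at least $1-e^{-t}$,
$$\sum_{i\in I^+}\xi_i^-+\sum_{i\in I^-}\xi_i^+\ge\frac12\sum_{i\in I^+\cup I^-}\omega_i-Gt .$$
For a word of length $j$, take $t=j\log(8n+2)+\log n$. The failure probabilities over all words sum to at most $1/n$.

On the remaining event, apply the inequality to $(I_k^+,I_k^-)$, multiply by $\delta_k^2$ and sum over $k$. By (A.9) and (A.10),
$$\frac43\,nR(u)\ge\frac{nQ(u)}{200}-C\log n .$$
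This is (A.8) for the scaled $u$, and homogeneity gives the general case. ∎

**Proof of Lemma A.4.** Consider the deterministic convex function
$$w\mapsto Q(w)-\phi^\top w+(\tau+1/12)\|w_{\mathcal T^c}\|_1 .$$
Wherever it is nonpositive, $Q(w)+\|w_{\mathcal T^c}\|_1/12\le C_0\sqrt{dQ(w)}$. With (A.5), this gives
$$Q(w)\le Cd,\qquad\|w\|_1\le Cd .$$
A minimizer $w$ therefore exists and obeys these bounds. Its optimality conditions imply that, for all $u$,
$$\phi^\top u\le\nabla Q(w)^\top u+(\tau+1/12)\|u_{\mathcal T^c}\|_1. \tag{A.11}$$

Let $\Delta=\nabla R(w)-\nabla Q(w)$. Then
$$\Delta_j=\frac2n\sum_ix_{ij}(x_i^\top w)(\zeta_i-\omega_i),$$
where $\zeta_i=\xi_i^-$ if $x_i^\top w>0$, and $\zeta_i=\xi_i^+$ otherwise. By Lemma A.2 and the bounds on $w$, Bernstein's inequality applies with $V$ and $B$ both equal to $Cc^2d/n$. Hence
$$\|\Delta\|_{\max}=O_p(\sqrt{\varepsilon_n})=o_p(1).$$
On $\mathcal T$ we use the second moment, which needs no union bound:
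$$\mathrm E\|\Delta_{\mathcal T}\|_2^2\le\frac{Cc^2d^2}{n}=\frac{Cd\,\varepsilon_n}{\log p}=o(d/\Gamma_n).$$
Together with (A.6), these bounds give, uniformly in $u$,
$$|\Delta^\top u|\le o_p(1)\big\{\sqrt{dR(u)}+\|u_{\mathcal T^c}\|_1\big\}. \tag{A.12}$$

By homogeneity, $R(w)=Q(w)+\Delta^\top w/2$, which is at most $Cd$ with probability tending to one. In $\nabla R(w)^\top u$, the rows on which $x_i^\top w$ and $x_i^\top u$ have opposite signs contribute nonpositive terms. Dropping them and applying the Cauchy–Schwarz inequality,
$$\nabla R(w)^\top u\le2\sqrt{R(w)R(u)}\le C\sqrt{dR(u)}. \tag{A.13}$$
Substitute $\nabla Q(w)=\nabla R(w)-\Delta$ in (A.11). The lemma follows from (A.12) and (A.13). ∎
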